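# Optimal rates for links and indices in functional regression with smooth random effects

Claude

*Autonomous unpublished manuscript*

**Summary.** In the functional smooth random-effects model, a principal component score of a response curve depends on covariates through an unknown link function of a single index. We determine the minimax rates for the link at an interior point and for the index, when $n$ curves are measured with error at $m$ times each and the eigenfunctions are unknown. The curves are Hölder of order $r$ with bounded fourth moments, the link is Hölder of order $s$, both orders are known, the eigenvalue of interest is isolated and the number of components is unrestricted. For independent random times with a known density, and any $m\ge2$, the rate for the link is
$$n^{-s/(2s+1)}+(nm)^{-1/\{1+1/(4r)+1/(2s)\}}.$$
For vector covariates we also require $s\ge2$ and regularity and identifiability conditions on the index, whose rate is then $n^{-1/2}+(nm)^{-4r/(4r+1)}$. On a common grid, both second terms become $m^{-r}$. Thus two random times per curve give the rate for observed scores exactly when $r\ge s/(4s+2)$ for the link, and $r\ge1/4$ for the index. For random times and $r>1/4$ we construct an asymptotically normal index estimate, whose covariance contains a term due to the unknown eigenfunction.

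*Keywords*: Bias correction; Functional data analysis; Minimax rate; Principal components; Single-index model; Sparse design

## 1. Introduction

Samples of curves are commonly summarized by their principal component scores (Rice and Silverman, 1991). When covariates are recorded with the curves, it is natural to regress the scores on them. Chiou *et al.* (2003) formalized this in the functional smooth random-effects model, where the conditional mean of the $k$th score is a smooth link function $\alpha$ of an index $\beta^{\mathrm T}Z$.

For a scalar covariate, finitely many components and $n$ curves recorded at $m$ grid points, their theorem 1 gives
$$|\hat\alpha(z)-\alpha(z)|=O_p(\sigma_n+\tau_n+n^{-1/2}+m^{-1}).\tag{1}$$
Here $\tau_n$ is the rate of the smoother and $\sigma_n$ is the $L^2$ rate of the estimated eigenfunction. Their theorem 2 gives a normal limit for the index when the mean function and the eigenfunctions are known.

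Much has since been learned about $\sigma_n$. Measurements at a few random times can be pooled across subjects (Yao *et al.*, 2005), and common grids and random times lead to different optimal rates (Cai and Yuan, 2011). Optimal eigenfunction rates were obtained by Hall *et al.* (2006) for sparse designs and by Belhakem *et al.* (2025) for grids. Zhou *et al.* (2025) and Yan and Yao (2026) treated random designs of all densities. For a fixed component of smoothness $r$ and random times, the optimal rate is $\sigma_n=n^{-1/2}+(nm)^{-r/(2r+1)}$. No argument that charges the link with the error $\sigma_n$ can go below this.

Eigenvalues are known to be easier to estimate than eigenfunctions (Hall *et al.*, 2006; Cai *et al.*, 2026; Chang and Hu, 2026). Jiang and Wang (2011) obtained root-$n$ index estimates from sparse data, in a model with one index for the whole mean surface, whose definition does not involve eigenfunctions. We know of no optimal rates for the link or the index of a principal component score.

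We find these rates under the conditions of Section 2, with matching upper and lower bounds for every admissible $m$. The term $\sigma_n$ disappears. For example, take Lipschitz curves, a link with two bounded derivatives and two noisy measurements per curve at uniform random times. The link can then be estimated at the rate $n^{-2/5}$, although $\sigma_n=n^{-1/3}$. We also derive a normal limit for the index that does not assume known eigenfunctions.

The methods have several sources. Estimating each factor of a Taylor expansion from its own subsample is the approach of Koltchinskii and Li (2023). Bias correction for linear functionals of principal components of fully observed Gaussian data is due to Koltchinskii *et al.* (2020). The use of different resolutions in different factors comes from Robins *et al.* (2008), and the threshold $1/4$ is familiar from quadratic functionals (Bickel and Ritov, 1988). Our lower bound adapts the mixtures of Birgé and Massart (1995) and Robins *et al.* (2009), localized as in Kennedy *et al.* (2024), who met an exponent of the same form for treatment effects. What is needed in addition is control of a spectral expansion to all orders under the dependence within curves, and a mixture that stays hidden for all $m$ when the errors are Gaussian with known variance.

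Section 2 describes the model. The estimators and the theorems are in Section 3, their consequences for sparse and dense designs in Section 4, and concluding remarks in Section 5. Proofs are collected in Appendices A–D.

## 2. Smooth random effects with discrete measurements

Let $X$ be a random function on $[0,1]$ with mean $\mu$ and covariance operator $\Gamma$. Let $\lambda_1\ge\lambda_2\ge\dots\ge0$ be the eigenvalues, $\rho_l$ the eigenfunctions and $A_l=\langle X-\mu,\rho_l\rangle$ the scores, where $\langle f,g\rangle=\int fg$. We fix $k$ and write $\rho=\rho_k$. For a covariate $Z\in\mathbb R^p$, the model is
$$X=\mu+\sum_{l\ge1}A_l\rho_l,\qquad E(A_k\mid Z)=\alpha(\beta^{\mathrm T}Z),\qquad\|\beta\|=1,\tag{2}$$
with $\beta=1$ if $p=1$. No regression model is imposed on the other scores.

For $n$ independent and identically distributed subjects we observe $Z_i$, times $T_{ij}$ and measurements $Y_{ij}=X_i(T_{ij})+e_{ij}$, $j=1,\dots,m$. The number $m$ may depend on $n$ in any way. Fix $r,s>0$ and $M\ge1$. Two designs are considered.

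*Random design.* Here $m\ge2$. The times are independent of each other and of $(Z,X)$, with a known density $f_T$ such that $1/M\le f_T\le M$.

*Grid design.* Here $m\ge2\lceil r\rceil$ and $T_{ij}=t_j$, where $0=t_1<\dots<t_m=1$ and all spacings lie in $[1/(Mm),M/m]$.

With $q=\lceil r\rceil-1$, let $\|f\|_{(r)}$ be the maximum of $\sup|f|,\dots,\sup|f^{(q)}|$ and the Hölder constant of order $r-q$ of $f^{(q)}$. Put $H=1+\|X\|_{(r)}$ and $\operatorname{dist}(b,\beta)=\min_\pm\|b\pm\beta\|$. The class $\mathcal P$ consists of the distributions that satisfy model (2) and the following conditions.

(a) $E(H^4\mid Z)\le M$. Given $(Z,X)$, the pairs $(T_j,e_j)$ are independent, with $E(e_j\mid Z,X,T_j)=0$ and $E(e_j^2\mid Z,X,T_j)\le MH^2$.

(b) $\lambda_{k-1}-\lambda_k\ge1/M$ and $\lambda_k-\lambda_{k+1}\ge1/M$, where $\lambda_0=\infty$.

(c) $\|Z\|\le M$, and $\|\alpha\|_{(s)}\le M$ on $[-M,M]$. For each unit vector $b$, the variable $b^{\mathrm T}Z$ has a density, which lies between $1/M$ and $M$ on $[-1/M,1/M]$.

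(d) If $p>1$, then $s\ge2$ and, for each unit vector $b$, we have $E(Z\mid b^{\mathrm T}Z)=\nu_b(b^{\mathrm T}Z)$, where the components of $\nu_b$ have $\|\cdot\|_{(1)}$-norm at most $M$ on $[-M,M]$, and
$$E[\operatorname{var}\{\alpha(\beta^{\mathrm T}Z)\mid b^{\mathrm T}Z\}]\ge\operatorname{dist}(b,\beta)^2/M.$$

Condition (a) covers exact measurements, additive noise and counts whose variance depends on the mean. The inequality in condition (d) quantifies the identifiability of $\beta$.

The link is evaluated at $Z=0$; other interior points are reached by translating $Z$. Since $\rho$ is determined only up to sign, the loss is $\operatorname{dist}\{\hat\alpha,\alpha(0)\}=\min_\pm|\hat\alpha\pm\alpha(0)|$. With $N=nm$, define
$$\begin{aligned}
&\text{random design:}&\delta_\alpha&=n^{-s/(2s+1)}+N^{-1/\{1+1/(4r)+1/(2s)\}},&\delta_\beta&=n^{-1/2}+N^{-4r/(4r+1)};\\
&\text{grid design:}&\delta_\alpha&=n^{-s/(2s+1)}+m^{-r},&\delta_\beta&=n^{-1/2}+m^{-r}.
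\end{aligned}\tag{3}$$

## 3. Estimation of the model components

### 3.1. Preliminaries

The letter $C$ denotes constants that depend only on $k,p,r,s$ and $M$. The subjects are divided into a fixed number of folds of equal size $n_0\asymp n$, a bounded number of subjects being discarded. Each step below uses new folds, and $\mathbb E_n$ is the average over the fold in use.

Each subject supplies two estimates $U(f)$ and $V(f)$ of $\langle X,f\rangle$. In the random design, $U(f)$ is the average of $Y_jf(T_j)/f_T(T_j)$ over odd $j$. In the grid design, $U(f)=\langle\check X,f\rangle$, where $\check X(t)$ is the value at $t$ of the polynomial that interpolates the data at the $\lceil r\rceil$ odd-numbered grid points nearest to $t$. We define $V(f)$ in the same way from even $j$, and put $\bar U=(U+V)/2$.

Given $(Z,X)$, the functionals $U$ and $V$ are independent, and both satisfy
$$\operatorname{var}\{U(f)\mid Z,X\}\le CH^2\|f\|^2/m,\qquad|E\{U(f)\mid Z,X\}-\langle X,f\rangle|\le CH\|f\|m^{-r}.\tag{4}$$
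In the random design the bias is zero. On the grid, the bias bound is the usual interpolation error. The variance bound holds because the interpolation weights are bounded, have supports of length $O(1/m)$ and have bounded overlap.

From one fold we estimate $\langle f,\Gamma g\rangle$ by
$$\hat\Gamma(f,g)=\tfrac12[\widehat{\operatorname{cov}}\{U(f),V(g)\}+\widehat{\operatorname{cov}}\{V(f),U(g)\}],\tag{5}$$
using sample covariances with divisor $n_0-1$. If $P$ projects on the span of real orthonormal functions $f_1,\dots,f_J$, then $P\hat\Gamma g$ means $\sum_j\hat\Gamma(f_j,g)f_j$.

### 3.2. Estimating scores

We construct a weight function $\hat w$ from training folds, and assign to any other subject the uncentred score $W=\bar U(\hat w)$.

In the grid design one training fold suffices. Let $\tilde\Gamma$ be the finite rank operator with bilinear form (5), and let $\tilde\lambda$ be its $k$th largest eigenvalue, with unit eigenfunction $\tilde\rho$. We take $\hat w=\tilde\rho$.

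In the random design, put $\gamma=\min(r,1)/5$ and $L=\lceil1/(2\gamma)\rceil$, and compute $\hat\Gamma_0,\dots,\hat\Gamma_L$ from $L+1$ folds. Let $\mathcal S_J$ be the space of piecewise polynomials of degree less than $r$ on $J$ equal intervals. Choose powers of two $J_0\le J_1\le J_2$, where $J_0$ is the largest that does not exceed $n^{1/4}$, and $J_1\le nm^2$. Let $P_j$ be the orthogonal projection on $\mathcal S_{J_j}$.

The pilot estimate is $\tilde\Gamma=P_0\hat\Gamma_0P_0$, with $k$th eigenpair $(\tilde\lambda,\tilde\rho)$. If $\tilde\lambda$ is not simple and positive, set $\hat w=0$. Otherwise, let $\mathcal C$ be the circle centred at $\tilde\lambda$ whose radius is half the distance to the rest of the spectrum of $\tilde\Gamma$. For $\zeta\in\mathcal C$ put $R=(\zeta-\tilde\Gamma)^{-1}$. Starting from $x_0=R\tilde\rho$ and $y_0=0$, compute for $\ell=1,\dots,L$
$$\begin{aligned}
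x_\ell&=RP_1(\hat\Gamma_\ell-\tilde\Gamma)x_{\ell-1},\\
y_\ell&=RP_1(\hat\Gamma_\ell-\tilde\Gamma)y_{\ell-1}+R(P_2-P_1)(\hat\Gamma_\ell-\tilde\Gamma)x_{\ell-1},
\end{aligned}\tag{6}$$
and then
$$\hat v=\frac1{2\pi\mathrm i}\oint_{\mathcal C}\sum_{\ell=0}^L(x_\ell+y_\ell)\,\mathrm d\zeta,\qquad\hat w=\hat v\big/\max(\langle\hat v,\tilde\rho\rangle,1/4)^{1/2}.\tag{7}$$
The function $\hat v$ is real, by symmetry under conjugation.

The $x_\ell$ estimate the terms of the perturbation series for the eigenprojection (Kato, 1995). The $y_\ell$ allow exactly one factor of each term to have the finer resolution $J_2$. The result need not be close to $\rho$ in $L^2$, but its inner products with smooth functions are accurate.

### 3.3. Estimating indices and links

Let $p>1$. Define $\mathcal F$ as the class of functions $a(b^{\mathrm T}z)$ with $\|b\|=1$ and $\|a\|_{(2)}\le2M$. Define $\mathcal G$ as the class of functions $\psi(b^{\mathrm T}z)$ and $z_j\psi(b^{\mathrm T}z)$, $1\le j\le p$, with $\|b\|=1$ and $\|\psi\|_{(1)}\le1$. These norms are taken on $[-M,M]$. On a new fold we use a minimum distance estimate, in the spirit of Yatracos (1985):
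$$\hat f(z)=\hat a(\hat\beta^{\mathrm T}z)\in\arg\min_{f\in\mathcal F}\ \sup_{g\in\mathcal G}|\mathbb E_n[g(Z)\{W-f(Z)\}]|.\tag{8}$$
A measurable minimizer exists by compactness. If $p=1$, set $\hat\beta=1$.

For the link we compute a second, independent weight function, and the corresponding scores $W_i$ on one more fold. Let $G_i$ be the weights of the local polynomial fit at 0 of degree $\lceil s\rceil-1$, with predictors $\hat\beta^{\mathrm T}Z_i$, uniform kernel and bandwidth $h$. Then
$$\hat\alpha=\sum_iG_iW_i-\mathbb E_nW.\tag{9}$$

For inference we update $\hat\beta$ by one step of the usual single-index estimating equation (Härdle *et al.*, 1993). On a new fold, let $\hat\nu$ be the regressogram of $Z$ on $\hat\beta^{\mathrm T}Z$, with $\lceil n^{1/3}\rceil$ equal bins in $[-M,M]$ and value 0 on empty bins. Put $\hat g(z)=\hat a'(\hat\beta^{\mathrm T}z)\{z-\hat\nu(\hat\beta^{\mathrm T}z)\}$. On a last fold, with the weight function used in equation (8), compute
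$$\beta^*=\hat\beta+(\mathbb E_n\hat g\hat g^{\mathrm T}+\hat\beta\hat\beta^{\mathrm T})^{-1}\,\mathbb E_n\{\hat g(W-\hat f)\}.\tag{10}$$
As in Schick (1986), the folds then exchange roles. We rotate them cyclically, align the signs of the resulting vectors $\beta^*$ with the first, average, and rescale to unit length. The result is $\check\beta$. Any estimate is given an arbitrary value when a matrix that it requires is singular.

### 3.4. Estimation algorithm

For a target accuracy $\epsilon$ in the random design, let
$$J_1=\text{largest power of two}\le nm^2,\qquad J_2=\text{least power of two}\ge\max(J_1,\epsilon^{-1/(2r)}).\tag{11}$$
The steps are as follows.

(i) If $p>1$, obtain $\hat\beta$ from equation (8), with $\epsilon=\delta_\beta$.

(ii) Obtain $\hat\alpha$ from equation (9), with $\epsilon=\delta_\alpha$. Take $h=\delta_\alpha^{1/s}$ in the random design and $h=n^{-1/(2s+1)}$ on the grid.

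(iii) For $\check\beta$, make a separate run through equations (8) and (10). In the random design use $J_1=J_2=J\ge J_0$, with $J/(nm^2)\to0$ and $n^{1/2}J^{-2r}\to0$. Such a $J$ exists under the conditions of theorem 3.

### 3.5. Asymptotic results

*Theorem 1.* Assume conditions (a)–(d). In either design, for any sequence $m=m_n$ that the design permits, and uniformly over $\mathcal P$,
$$\operatorname{dist}\{\hat\alpha,\alpha(0)\}=O_p(\delta_\alpha),\qquad\operatorname{dist}(\hat\beta,\beta)=O_p(\delta_\beta).$$

The proof is in Appendices A and B. Neither rate can be improved.

*Theorem 2.* Let $M\ge M_0(k,p,r,s)$, with $s\ge2$ if $p>1$. There is a $c>0$ such that, in either design, for all large $n$ and all permitted $m$,
$$\inf_{\hat\alpha}\sup_{\mathcal P}\Pr[\operatorname{dist}\{\hat\alpha,\alpha(0)\}\ge c\delta_\alpha]\ge\tfrac14,$$
and, if $p>1$,
$$\inf_{\hat\beta}\sup_{\mathcal P}\Pr\{\operatorname{dist}(\hat\beta,\beta)\ge c\delta_\beta\}\ge\tfrac14.$$
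The infima are over all estimators. The bounds persist if $Z$ is known to be uniform on the unit ball and the errors are known to be independent $N(0,1)$ variables.

The proof is in Appendix C. To state the limit distribution, put
$$g_0(z)=\alpha'(\beta^{\mathrm T}z)\{z-\nu_\beta(\beta^{\mathrm T}z)\},\qquad\Sigma=E(g_0g_0^{\mathrm T}),\qquad\varphi=\sum_{l\ne k}\frac{E\{g_0(Z)A_l\}}{\lambda_k-\lambda_l}\rho_l.$$
Let $U_c(f)=U(f)-\langle\mu,f\rangle$, and define $V_c$ and $\bar U_c$ likewise. These act componentwise on the vector $\varphi$. The Moore–Penrose inverse of $\Sigma$ is $\Sigma^+$.

*Theorem 3.* Let $p>1$, assume conditions (a)–(d), and let the law of $(Z,X)$ be fixed. Choose the sign of $\check\beta$ so that $\check\beta^{\mathrm T}\beta\ge0$. Then $\Sigma$ has rank $p-1$, and
$$n^{1/2}(\check\beta-\beta)\xrightarrow{\mathcal D}N_p\{0,\Sigma^+E(\Psi\Psi^{\mathrm T})\Sigma^+\}$$
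in each of the following cases.

(i) The design is random, $r>1/4$, and both $m\ge2$ and the law of a subject's data are fixed. Here
$$\Psi=g_0(Z)\{\bar U_c(\rho)-\alpha(\beta^{\mathrm T}Z)\}+\tfrac12\{U_c(\varphi)V_c(\rho)+V_c(\varphi)U_c(\rho)\}.\tag{12}$$

(ii) We have $m\to\infty$, with $n^{1/2}(nm^2)^{-2r}\to0$ in the random design or $n^{1/2}m^{-r}\to0$ on the grid. Here
$$\Psi=g_0(Z)\{A_k-\alpha(\beta^{\mathrm T}Z)\}+A_k\langle X-\mu,\varphi\rangle.\tag{13}$$

The proof is in Appendix D.

## 4. Application to sparse and dense designs

### 4.1. Number of measurements required

The first terms in display (3) are the usual rates for directly observed scores (Stone, 1980). Let $\epsilon_0$ denote either of them. By theorems 1 and 2, the rate $\epsilon_0$ is attainable if and only if
$$(nm^2)^{-2r}=O(\epsilon_0)\ \text{ for random times},\qquad m^{-r}=O(\epsilon_0)\ \text{ on a grid}.$$

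On a grid with $r=s=2$, the link rate is $n^{-2/5}+m^{-2}$. Hence $m$ of order $n^{1/5}$ is necessary and sufficient for the rate $n^{-2/5}$, whereas bound (1) asks for $n^{2/5}$ points.

For random times and bounded $m$, the conditions become $r\ge s/(4s+2)$ for the link and $r\ge1/4$ for the index. Table 1 compares the minimax rates with $\sigma_n+\tau_n$, which is what bound (1) would give with optimal ingredients and without its term $m^{-1}$.

**Table 1.** Exponents $a$ in rates $n^{-a}$, for random times, bounded $m$ and $s=2$

| $r$ | $1/10$ | $1/5$ | $1/2$ | $1$ | $2$ |
|---|---|---|---|---|---|
| $\sigma_n+\tau_n$ | $1/12$ | $1/7$ | $1/4$ | $1/3$ | $2/5$ |
| Link, minimax | $4/15$ | $2/5$ | $2/5$ | $2/5$ | $2/5$ |
| Index, minimax | $2/7$ | $4/9$ | $1/2$ | $1/2$ | $1/2$ |

### 4.2. Effect of the eigenfunction on standard errors

The second terms in equations (12) and (13) arise from estimating $\rho$. Their origin is the classical first-order eigenfunction expansion (Dauxois *et al.*, 1982). They vanish if all scores share the index $\beta$, because then $\varphi=0$. In general they remain, however densely the curves are sampled.

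For example, let $Z$ be uniform on the unit disc, $A_1=Z_1$, $A_2=Z_2/2$ and $k=1$. If the curves and $\rho_1$ were known, $\beta=(1,0)^{\mathrm T}$ would be recovered without error. Equation (13) instead gives $\Psi=(0,Z_1Z_2/3)^{\mathrm T}$, and the second coordinate of $\check\beta$ has asymptotic variance $2/(27n)$.

## 5. Discussion and concluding remarks

A link or an index depends on the eigenfunction only through inner products with smooth functions. For random times these can be estimated much more accurately than the eigenfunction itself, and theorems 1 and 2 give the exact order of the resulting errors.

The results concern a fixed component, known smoothness orders and a known distribution of the times. They apply to the estimators of Section 3, and we make no claim about the original quasi-likelihood algorithm or about semiparametric efficiency. The sample splitting and the minimization in equation (8) were chosen for the proofs, and have not been studied numerically.

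The lower bound for random times uses processes whose rank grows with $n$, and whose other links are not uniformly smooth. Where the second terms in display (3) dominate, a model that bounds the rank or constrains all links may allow faster rates.

## Appendix A: Properties of the estimated scores

Give $\rho$ the sign for which $\langle\tilde\rho,\rho\rangle\ge0$; the link changes sign with it. Put $\Delta=\Gamma-\tilde\Gamma$ and $\mu_Z=E(X\mid Z)$. Let $S$ be the operator that vanishes on $\rho$ and inverts $\lambda_k-\Gamma$ on the orthogonal complement of $\rho$, so that $\|S\|\le M$.

By Weyl's inequality, the ordered eigenvalues of $\Gamma$ and $\tilde\Gamma$ differ by at most $\|\Delta\|$. Applying $S$ to $(\lambda_k-\Gamma)\tilde\rho=(\lambda_k-\tilde\lambda)\tilde\rho-\Delta\tilde\rho$ gives
$$\|\tilde\rho-\rho\|\le C\|\Delta\|,\qquad\|\tilde\rho-\rho+S\Delta\rho\|\le C\|\Delta\|^2.\tag{14}$$

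Let $f_0(z)=\langle\mu,\rho\rangle+\alpha(\beta^{\mathrm T}z)$, so that $f_0(Z)=\langle\mu_Z,\rho\rangle$. For a subject outside the training data $\mathcal T$, define $d$ by $E(W\mid Z,\mathcal T)=f_0(Z)+d(Z)$. On the grid put $\kappa=1$ and $\delta=n^{-1/2}+m^{-r}$. In the random design put
$$\kappa=1+J_2/(nm^2),\qquad\delta=(\kappa/n)^{1/2}+J_2^{-2r}+J_1^{-4r}.$$

*Lemma 1.* There is an event $\mathcal E$, determined by the first training fold and with probability tending to 1 uniformly, such that for large $n$
$$E\{d(Z)^2\mathbf 1_{\mathcal E}\mid Z\}\le C\delta^2,\qquad E(W^2\mathbf 1_{\mathcal E}\mid Z)\le C\kappa.\tag{15}$$

### A.1. Proof for the grid design

Each sample covariance in equation (5) is a $U$-statistic with a kernel of the form
$$\tfrac12\{U_1(f)-U_2(f)\}\{V_1(g)-V_2(g)\},$$
where the subscripts label two subjects. Its variance is at most $2/n_0$ times the second moment of the kernel.

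The two interpolated curves of a subject are conditionally independent, and each has conditional mean-squared norm at most $CH^2$. The variance bound in Hilbert–Schmidt norm, together with the bias bound (4), gives $E\|\Delta\|^2\le C(n^{-1}+m^{-2r})$.

Also $|d(Z)|\le C(\|\tilde\rho-\rho\|+m^{-r})$ and $E(W^2\mid Z)\le C$, by display (4). The lemma follows from display (14), with $\mathcal E$ the whole sample space.

### A.2. A variance bound for the random design

Functions may now be complex, with $\langle f,g\rangle=\int fg$ bilinear and $\|f\|^2=\int|f|^2$. For a random function $u$ define the norms
$$|u|_w^2=\sup_{\|f\|\le1}E|\langle f,u\rangle|^2,\qquad|u|_*^2=|u|_w^2+m^{-1}E\|u\|^2.$$
A non-random operator increases either norm by at most a factor equal to its operator norm.

Let $D=\hat\Gamma-\Gamma$ come from a fold independent of $u$, and let $P$ project on a subspace of $\mathcal S_J$ with a real orthonormal basis. Then $E(PDu\mid u)=0$, and we claim that
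$$E|D(f,u)|^2\le\frac Cn\|f\|^2|u|_*^2,\qquad|PDu|_*^2\le\frac Cn\Big(1+\frac J{m^2}\Big)|u|_*^2.\tag{16}$$

Write $X^\circ=X_1-X_2$ and $H^\circ=H_1+H_2$, so that $\|X^\circ\|\le H^\circ$. The $U$-statistic bound, conditional independence and display (4) give
$$E|D(f,u)|^2\le\frac CnE\Big[\Big\{|\langle X^\circ,f\rangle|^2+\frac{H^{\circ2}\|f\|^2}m\Big\}\Big\{|\langle X^\circ,u\rangle|^2+\frac{H^{\circ2}\|u\|^2}m\Big\}\Big].$$
Integration over $u$ bounds the second factor by $H^{\circ2}|u|_*^2$. This proves the first claim, and hence $|PDu|_w^2\le C|u|_*^2/n$.

Next sum over $f$ in an orthonormal basis of the range of $P$, and apply Bessel's inequality to $X^\circ$. This yields $E\|PDu\|^2\le Cn^{-1}(1+J/m)|u|_*^2$, and the second claim follows.

### A.3. The pilot estimate

Taylor's theorem gives $\|(I-P_j)g\|\le CJ_j^{-r}\|g\|_{(r)}$, and so $\|\Gamma-P_0\Gamma P_0\|\le CJ_0^{-r}$. By display (16), the expected squared Hilbert–Schmidt norm of $\tilde\Gamma-P_0\Gamma P_0$ is at most $CJ_0^2/n$. Thus $\|\Delta\|=O_p(n^{-\min(r,1)/4})$, and $\mathcal E=\{\|\Delta\|\le n^{-\gamma}\}$ has probability tending to 1.

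For the rest of this appendix we condition on the pilot fold, assume $\mathcal E$, and take $n^{-\gamma}\le1/(8M)$. The radius of $\mathcal C$ then lies between $3/(8M)$ and $C$. Hence $\|R\|\le8M/3$ on $\mathcal C$, and $\lambda_k$ is the only point of the spectrum of $\Gamma$ on or inside $\mathcal C$.

Put $v=\langle\rho,\tilde\rho\rangle\rho$ and $v_\ell=(R\Delta)^\ell R\tilde\rho$. The Neumann series for $(\zeta-\Gamma)^{-1}$ gives
$$\Big\|v-\frac1{2\pi\mathrm i}\oint_{\mathcal C}\sum_{\ell=0}^Lv_\ell\,\mathrm d\zeta\Big\|\le Cn^{-\gamma(L+1)}=o(n^{-1/2}).\tag{17}$$
All bounds below are uniform in $\zeta\in\mathcal C$ and $\ell\le L$.

### A.4. Stochastic error

Write $\hat\Gamma_\ell-\tilde\Gamma=\Delta+D_\ell$, where $D_\ell$ is independent of $(x_{\ell-1},y_{\ell-1})$. Since $J_1\le nm^2$, display (16) gives
$$|x_\ell|_*\le C|x_{\ell-1}|_*,\qquad|y_\ell|_*\le C|y_{\ell-1}|_*+C\kappa^{1/2}|x_{\ell-1}|_*.$$
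Therefore $|x_\ell|_*\le C$ and $|y_\ell|_*\le C\kappa^{1/2}$.

The means $\bar x_\ell$ and $\bar y_\ell$ satisfy recursion (6) with $\Delta$ in place of $\hat\Gamma_\ell-\tilde\Gamma$. Subtracting, and using the first bound in display (16), we obtain
$$|x_\ell-\bar x_\ell|_w\le C\|\Delta\|\,|x_{\ell-1}-\bar x_{\ell-1}|_w+Cn^{-1/2}|x_{\ell-1}|_*,\tag{18}$$
$$|y_\ell-\bar y_\ell|_w\le C(|x_{\ell-1}-\bar x_{\ell-1}|_w+|y_{\ell-1}-\bar y_{\ell-1}|_w)+Cn^{-1/2}(|x_{\ell-1}|_*+|y_{\ell-1}|_*).$$
By induction and Minkowski's inequality,
$$|\hat v|_*^2\le C\kappa,\qquad|\hat v-E\hat v|_w^2\le C\kappa/n.\tag{19}$$

### A.5. Bias

Introduce a smoothness norm and its dual,
$$|g|_+=\max\{\|g\|,\,J_1^r\|(I-P_1)g\|,\,J_2^r\|(I-P_2)g\|\},\qquad|u|_-=\sup_{|g|_+\le1}|\langle u,g\rangle|.$$
Then $|g|_-\le\|g\|\le|g|_+\le C\|g\|_{(r)}$, and $|g|_+=\|g\|$ on $\mathcal S_{J_1}$. We use three facts.

First, $R$, $P_1$ and $P_2$ are symmetric for the bilinear pairing and commute with $P_1$ and $P_2$. They are therefore bounded in both norms.

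Second, $|(I-P_j)g|_-\le J_j^{-2r}|g|_+$ for $j=1,2$. This holds because $\langle(I-P_j)g,f\rangle=\langle(I-P_j)g,(I-P_j)f\rangle$.

Third, $|\Delta u|_+\le C|u|_-$. Indeed,
$$|\Gamma u|_+\le E(|X-\mu|_+^2)\,|u|_-,\qquad|\tilde\Gamma u|_+=\|\tilde\Gamma P_1u\|\le C\|P_1u\|\le C|u|_-.$$

These facts give $|\bar x_\ell|_-\le C$. Since $P_2-P_1=P_2(I-P_1)$, they also give $|\bar y_\ell|_-\le C|\bar y_{\ell-1}|_-+CJ_1^{-2r}$, so that $|\bar y_\ell|_-\le CJ_1^{-2r}$.

The error $u_\ell=v_\ell-\bar x_\ell-\bar y_\ell$ satisfies $u_0=0$ and
$$u_\ell=R\Delta u_{\ell-1}+R(I-P_2)\Delta\bar x_{\ell-1}+R(I-P_1)\Delta\bar y_{\ell-1}.$$
Hence $|u_\ell|_-\le C(J_2^{-2r}+J_1^{-4r})$. With inequality (17),
$$|E\hat v-v|_-\le C(J_2^{-2r}+J_1^{-4r})+o(n^{-1/2}).\tag{20}$$

### A.6. Normalization

Displays (19) and (20) show that $E\langle\hat v-v,g\rangle^2\le C\delta^2|g|_+^2$ for real $g$. This applies to $g=\tilde\rho$, for which $|g|_+=1$.

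For large $n$ we have $\langle v,\tilde\rho\rangle=\langle\rho,\tilde\rho\rangle^2\ge1/2$. Write $\hat w=\hat c\hat v$ and $\rho=c_0v$. The map $x\mapsto\max(x,1/4)^{-1/2}$ is bounded by 2 and has Lipschitz constant 4. Thus
$$\hat w-\rho=\hat c(\hat v-v)+(\hat c-c_0)v,\qquad\hat c\le2,\qquad|\hat c-c_0|\le4|\langle\hat v-v,\tilde\rho\rangle|.\tag{21}$$
It follows that $E\langle\hat w-\rho,g\rangle^2\le C\delta^2|g|_+^2$ and $|\hat w|_*^2\le C\kappa$.

Now $d(Z)=\langle\mu_Z,\hat w-\rho\rangle$ and $|\mu_Z|_+\le C$, which proves the first part of display (15). For any real $u$ independent of the new subject, display (4) gives
$$E\{\bar U(u)^2\mid Z\}\le C|u|_*^2.\tag{22}$$
Taking $u=\hat w$ proves the second part. $\square$

## Appendix B: Proof of theorem 1

Write $\mathbb E$ for the expectation over a new subject with all estimates held fixed, and $\|\cdot\|_2$ for the corresponding $L^2$ norm.

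### B.1. The index

Let $p>1$, and note that $f_0\in\mathcal F$. For $f(z)=a(b^{\mathrm T}z)$ in $\mathcal F$, put $\Lambda(f)=\sup_{g\in\mathcal G}|\mathbb E\{g(f_0-f)\}|$ and $t=\operatorname{dist}(b,\beta)$. We claim that
$$\|f-f_0\|_2^2\le4M\Lambda(f),\qquad t\le C\Lambda(f).\tag{23}$$

The first inequality holds because $f/(2M)$ and $f_0/(2M)$ belong to $\mathcal G$. With condition (d), it implies $t^2\le4M^2\Lambda(f)$.

For the second, assume $t>0$ and choose the sign of $b$ so that $t=\|\beta-b\|$. Put
$$g(z)=t^{-1}\alpha'(b^{\mathrm T}z)(\beta-b)^{\mathrm T}\{z-\nu_b(b^{\mathrm T}z)\},\qquad q=f_0-\mathbb E(f_0\mid b^{\mathrm T}Z).$$
The function $g$ is a linear combination of $p+1$ members of $\mathcal G$ with bounded coefficients, and $\mathbb E(g\mid b^{\mathrm T}Z)=0$. Taylor's theorem gives $|q-tg|\le Ct^2$, and so $|q|\le Ct$. Therefore
$$C\Lambda(f)\ge\mathbb E\{g(f_0-f)\}=\mathbb E(gq)\ge t^{-1}\mathbb E(q^2)-Ct^2\ge t/M-Ct^2.$$
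Together with $t^2\le4M^2\Lambda(f)$, this proves the claim.

The logarithms of the $x$-covering numbers of $\mathcal F$ and $\mathcal G$ in the supremum norm are at most $C/x$ (van der Vaart, 1998, example 19.9). The functions $g(Z)\{W-f(Z)\}$ thus have envelope $F=C(1+|W|)$ and bracketing entropy at most $C/x$ at radius $x\|F\|_2$.

The expected supremum of an empirical process is at most a constant times its bracketing entropy integral up to $\|F\|_2$ (van der Vaart, 1998, corollary 19.35). Applying this conditionally on $\mathcal T$, and using lemma 1, we get
$$\Xi=\sup_{f,g}|(\mathbb E_n-\mathbb E)\{g(W-f)\}|=O_p\{(\kappa/n)^{1/2}\}.$$
Comparison of $\hat f$ with $f_0$ in equation (8) gives $\Lambda(\hat f)\le2\Xi+C\|d\|_2=O_p(\delta)$. By display (23),
$$\operatorname{dist}(\hat\beta,\beta)=O_p(\delta),\qquad\|\hat f-f_0\|_2=O_p(\delta^{1/2}).\tag{24}$$

### B.2. The link

If necessary, replace $(\beta,\alpha)$ by $(-\beta,\alpha(-\,\cdot))$, so that $\|\hat\beta-\beta\|=\operatorname{dist}(\hat\beta,\beta)$. This leaves $\alpha(0)$ unchanged.

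Our bandwidths satisfy $h\to0$ and $nh\to\infty$. Given $\hat\beta$, condition (c) shows that the scaled local moment matrix has a mean with eigenvalues bounded away from 0 and $\infty$, and entries with variance $O\{(nh)^{-1}\}$. With probability tending to 1, the weights therefore reproduce polynomials of degree $\lceil s\rceil-1$, vanish for $|\hat\beta^{\mathrm T}Z_i|>h$, and satisfy
$$\sum_i|G_i|\le C,\qquad\sum_iG_i^2\le C/(nh).$$

With $\eta_i=W_i-E(W_i\mid Z_i,\mathcal T)$,
$$\hat\alpha-\alpha(0)=\Big\{\sum_iG_i\alpha(\beta^{\mathrm T}Z_i)-\alpha(0)\Big\}-\mathbb E_n\alpha(\beta^{\mathrm T}Z)+\sum_i(G_i-n_0^{-1})\{d(Z_i)+\eta_i\}.$$
The first term is $O(h^s+\|\hat\beta-\beta\|)$. The second is $O_p(n^{-1/2})$, since $EA_k=0$.

For the third term, condition on $\hat\beta$ and the $Z_i$, which are independent of the second weight function. Apply lemma 1, using Minkowski's inequality for the $d(Z_i)$ and orthogonality for the $\eta_i$. We obtain
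$$\hat\alpha-\alpha(0)=O_p[h^s+\{\kappa/(nh)\}^{1/2}+\delta+\operatorname{dist}(\hat\beta,\beta)].\tag{25}$$

### B.3. Tuning

On the grid, displays (24) and (25) give the theorem directly.

In the random design, let $(\epsilon,h)$ be either $(\delta_\alpha,\delta_\alpha^{1/s})$ or $(\delta_\beta,1)$. By display (3),
$$\epsilon^2h\ge n^{-1},\qquad\epsilon^{2+1/(2r)}h\ge N^{-2},\qquad\epsilon\ge N^{-4r}.$$
The choice (11) therefore gives $J_2^{-2r}+J_1^{-4r}\le C\epsilon$ and
$$\frac\kappa{nh}\le\frac C{nh}+\frac{C\epsilon^{-1/(2r)}}{N^2h}\le C\epsilon^2.$$
In particular $\delta\le C\epsilon$. Since $\delta_\beta\le\delta_\alpha$, displays (24) and (25) complete the proof. $\square$

## Appendix C: Proof of theorem 2

### C.1. Common construction

For densities $p_0$ and $p_1$, let $d_H^2=\int(p_1^{1/2}-p_0^{1/2})^2$. This quantity bounds the squared total variation distance, is subadditive over independent factors, and is at most $\int(p_1-p_0)^2/p_0$.

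For $\theta=0,1$ we give a family in $\mathcal P$ on which the target is constant, and a mixture $Q_\theta$ of its sampling distributions. If $d_H(Q_0,Q_1)\le1/2$, then every estimator errs by half the distance between the two targets with probability at least $1/4$, under some member of the families. It suffices to treat the terms in display (3) separately.

Let $Z$ be uniform on the unit ball, with $v_0=EZ_1^2=1/(p+2)$, and let the errors be independent $N(0,1)$. Fix smooth functions $\phi_1,\dots,\phi_{k+1}$ of unit norm with disjoint supports in $(0,1/2)$, and write $\phi=\phi_k$. Take
$$X=X^0+X^1,\qquad X^0=\sum_{j<k}10(k-j)\xi_j\phi_j,$$
where the $\xi_j$ are fair signs, independent of each other and of $(Z,X^1)$.

In every case below, $X^1$ is orthogonal to $\phi_1,\dots,\phi_{k-1}$ and satisfies $\|X^1\|^2\le30$. Its $\|\cdot\|_{(r)}$-norm is bounded, and its leading eigengap is bounded away from 0. Conditions (a) and (b) then hold for large $M$, and $A_k$ is the leading score of $X^1$.

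The links matter only on $[-1,1]$, and are continued by a fixed smooth cut-off. They will have bounded $\|\cdot\|_{(s)}$-norm, which gives condition (c). For $p>1$ they will also have derivative at least some $c_1>0$ on $[-1,1]$. Since $\nu_b(x)=bx$, condition (d) follows from
$$E[\operatorname{var}\{\alpha(\beta^{\mathrm T}Z)\mid b^{\mathrm T}Z\}]\ge c_1^2v_0\{1-(b^{\mathrm T}\beta)^2\}\ge\tfrac12c_1^2v_0\operatorname{dist}(b,\beta)^2.$$

Given $\epsilon\to0$, define $h$ and $B$ as follows.

- For the link, $h=\epsilon^{1/s}$ and $B(z)=B_0(z_1/h)$. Here $B_0$ is smooth and even, with support $[-1,1]$ and $0\le B_0\le B_0(0)=1$.
- For the index, $h=1$ and $B(z)=z_2$.

In both cases $|B|\le1$, $E(Z_1B)=0$ and $\Pr(B\ne0)\le Ch$. In the first case, $\epsilon B_0(\cdot/h)$ has bounded $\|\cdot\|_{(s)}$-norm, and its derivative tends to 0 if $s\ge2$.

Finally, fix a smooth $\psi:\mathbb R\to[0,1]$ that is positive exactly on $(0,1)$, and a small constant $c\in(0,1)$.

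### C.2. The first terms

Let $n\epsilon^2h=1$ and $X^1=\xi\phi$, where $\xi=\pm1$ and $E(\xi\mid Z)=(Z_1+\theta c\epsilon B)/4$. The two targets are at a distance of order $c\epsilon$. Even if the $\xi_i$ were observed, we would have $d_H^2\le Cnc^2\epsilon^2h=Cc^2$, which is at most $1/4$ for small $c$.

### C.3. The second terms on a grid

Put
$$\eta(t)=\phi(t)\sum_{j<m}(t_{j+1}-t_j)^r\,\psi\Big(\frac{t-t_j}{t_{j+1}-t_j}\Big).$$
This function vanishes on the grid, and has $\|\eta\|\le1$ and bounded $\|\cdot\|_{(r)}$-norm. The set on which the rescaled $\psi$ is below $x$ has the same measure as $\{t\in[0,1]:\psi(t)<x\}$, and this tends to 0 with $x$. Since $\phi$ is bounded, $\langle\phi,\eta\rangle\ge m^{-r}/C$.

For the link take $X^1=\exp(Z_1)(\phi+\theta\eta)$. Then $\alpha(0)=\{1-E\exp(Z_1)\}\|\phi+\theta\eta\|$, where the first factor is non-zero and $\|\phi+\eta\|\ge1+\langle\phi,\eta\rangle$.

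For the index take $X^1=Z_1\phi+Z_2(\phi_{k+1}+\theta\eta)/4$. The leading score is linear in $(Z_1,Z_2)$, and its direction is the leading eigenvector of the Gram matrix
$$\begin{pmatrix}1&\theta\langle\phi,\eta\rangle/4\\\theta\langle\phi,\eta\rangle/4&(1+\theta\|\eta\|^2)/16\end{pmatrix}.$$

In both cases the targets differ by at least $m^{-r}/C$, whereas $Q_0=Q_1$.

### C.4. The second terms for random times

Define $\epsilon$ by $\epsilon^{2+1/(2r)}h=N^{-2}$. We may assume $n\epsilon^2h\ge1$, since otherwise Section C.2 gives a larger bound. Then
$$J=\lceil\epsilon^{-1/(2r)}\rceil\ge N^2\epsilon^2h\ge N.\tag{26}$$
Divide $[1/2,1]$ into equal intervals $I_1,\dots,I_J$. Let $\eta_\ell$ be $cJ^{-r}$ times the copy of $\psi$ rescaled to $I_\ell$. Then $\tau^2=\sum_\ell\|\eta_\ell\|^2\asymp c^2\epsilon$.

Put $u_\theta=(Z_1+\theta B)/4$, so that $|u_\theta|\le1/2$. For $\omega\in\{-1,1\}^J$ let
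$$X^1=Z_1\phi+\sum_{\ell=1}^J\sigma_\ell\eta_\ell,$$
where, given $Z$, the $\sigma_\ell$ are independent signs with means $\omega_\ell u_\theta$. The signs $\sigma_\ell$ are drawn afresh for each subject, whereas $\omega$ is a parameter. The mixture $Q_\theta$ takes $\omega$ uniform.

*Separation.* With $\eta=\sum_\ell\omega_\ell\eta_\ell$, the covariance operator of $X^1$ is
$$\operatorname{cov}(Z_1\phi+u_\theta\eta)+(1-Eu_\theta^2)\sum_\ell\eta_\ell\otimes\eta_\ell.$$
It preserves the plane with orthonormal basis $(\phi,\eta/\tau)$, and has norm at most $\tau^2$ on the orthogonal complement. On the plane its matrix is
$$\begin{pmatrix}v_0&v_0\tau/4\\v_0\tau/4&v_1\tau^2\end{pmatrix},\qquad v_1=\operatorname{var}(u_\theta)+(1-Eu_\theta^2)/J\le1.$$

The leading eigenfunction is thus $\phi\cos\vartheta+(\eta/\tau)\sin\vartheta$, where $\vartheta\sim\tau/4$ does not depend on $\omega$. Consequently
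$$E(A_k\mid Z)=Z_1\cos\vartheta+\tfrac14\{Z_1+\theta(B-EB)\}\,\tau\sin\vartheta.$$
Since $\tau\sin\vartheta\asymp c^2\epsilon$, the links have the properties required in Section C.1, and the targets are at a distance of order $c^2\epsilon$.

*Hellinger distance.* Condition on all $Z_i$, $T_{ij}$ and $X_i^0$, whose joint law does not depend on $\theta$. Under $Q_\theta$, the measurements in $[0,1/2]$ and in the different intervals $I_\ell$ form independent blocks. The law of the first block does not depend on $\theta$.

Fix $\ell$, and let $n_\ell$ be the total number of times in $I_\ell$. For a subject $i$ with $n_{i\ell}\ge1$ such times, let $y_i$ be the vector of its measurements there and $x_i$ the vector of values of $\eta_\ell$. Put $q_i=\|x_i\|^2\le c^2\epsilon n_{i\ell}$.

Take as reference measure the law under which the $\sigma_{i\ell}$ are independent and fair. Given $\omega_\ell$, the density of $y_i$ relative to this law is $1+\omega_\ell u_{\theta i}t_i$, where $t_i=\tanh(x_i^{\mathrm T}y_i)$. Under the reference law the $t_i$ are independent and symmetric, and
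$$Et_i^2\le\min(1,q_i+q_i^2)\le2q_i.$$

The mixture density of the block is
$$p_\theta=\frac12\sum_{\omega_\ell=\pm1}\prod_i(1+\omega_\ell u_{\theta i}t_i)=\sum_{|K|\text{ even}}\ \prod_{i\in K}u_{\theta i}t_i,$$
where $K$ ranges over sets of subjects seen in $I_\ell$. The first expression shows that $p_\theta\ge2^{-n_\ell}$. The terms of the second are orthogonal, so
$$\int(p_1-p_0)^2=\sum_{|K|\text{ even}}\Big(\prod_{i\in K}u_{1i}-\prod_{i\in K}u_{0i}\Big)^2\prod_{i\in K}Et_i^2.$$

A non-zero term requires $K$ to contain a subject $i$ with $B(Z_i)\ne0$ and a second subject $i'$. Such a term is at most $4q_iq_{i'}$, and at most $2^{n_\ell}$ sets contain a given pair. Averaging over the $Z_i$, which are independent of the times, bounds the squared Hellinger distance of the block by
$$Cc^4\epsilon^2h\,n_\ell(n_\ell-1)4^{n_\ell}.$$

Now $n_\ell$ is binomial with $N$ trials and success probability $\pi_\ell\le M/(2J)$. Since $J\ge N$,
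$$E\{n_\ell(n_\ell-1)4^{n_\ell}\}=16N(N-1)\pi_\ell^2(1+3\pi_\ell)^{N-2}\le CN^2/J^2.$$
Summing over $\ell$ and using display (26), we find $d_H^2(Q_0,Q_1)\le Cc^4\epsilon^2hN^2/J\le Cc^4$. A small $c$ completes the proof. $\square$

## Appendix D: Proof of theorem 3

Consider one assignment of the folds, with signs chosen so that $\hat\beta^{\mathrm T}\beta\ge0$. The vector $\Psi$ does not depend on the sign of $\rho$. The tuning gives $\kappa\le2$ and $\delta=O(n^{-1/2})$. By lemma 1 and display (24),
$$\|\hat\beta-\beta\|+\|d\|_2=O_p(n^{-1/2}),\qquad\|\hat f-f_0\|_2=O_p(n^{-1/4}).\tag{27}$$

### D.1. The matrix $\Sigma$ and the function $\hat g$

We have $\beta^{\mathrm T}g_0(Z)=0$ almost surely, so $\Sigma\beta=0$ and $\beta^{\mathrm T}\Psi=0$. For a unit vector $u\perp\beta$, put $b=\beta\cos t+u\sin t$. Predicting $\alpha(\beta^{\mathrm T}Z)$ by
$$\alpha(b^{\mathrm T}Z)-t\alpha'(b^{\mathrm T}Z)\,u^{\mathrm T}\nu_\beta(b^{\mathrm T}Z)$$
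leaves the error $-tu^{\mathrm T}g_0(Z)+O(t^2)$. Letting $t\to0$ in condition (d) gives $u^{\mathrm T}\Sigma u\ge1/M$. Thus $\Sigma$ has rank $p-1$, and $(\Sigma+\beta\beta^{\mathrm T})^{-1}=\Sigma^++\beta\beta^{\mathrm T}$.

Put $\bar g(z)=\hat a'(\hat\beta^{\mathrm T}z)\{z-\nu_{\hat\beta}(\hat\beta^{\mathrm T}z)\}$. For bounded data and a Lipschitz regression function, a regressogram with bin width $x$ has integrated mean-squared error $O\{(nx)^{-1}+x^2\}$, whatever the design distribution (Györfi *et al.*, 2002, theorem 4.3). Hence $\|\hat g-\bar g\|_2=O_p(n^{-1/3})$.

Also $\|\bar g-g_0\|_2=o_p(1)$. To see this, take any sequence of functions $a_n(b_n^{\mathrm T}z)$ in $\mathcal F$ that tends to $f_0$ in $L^2$, with $b_n\to\beta$. By the Arzelà–Ascoli theorem, every subsequence has a further subsequence along which $a_n$, $a_n'$ and $\nu_{b_n}$ converge uniformly, say to $a$, $a'$ and $\nu$.

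On the support of $\beta^{\mathrm T}Z$ we have $a=\langle\mu,\rho\rangle+\alpha$. This support has no isolated points, so $a'=\alpha'$ on it. Passing to the limit in
$$E[\psi(b_n^{\mathrm T}Z)\{Z-\nu_{b_n}(b_n^{\mathrm T}Z)\}]=0,$$
for continuous $\psi$, shows that $\nu(\beta^{\mathrm T}Z)=\nu_\beta(\beta^{\mathrm T}Z)$ almost surely. With display (27), this proves the assertion.

Since $\hat g$ is uniformly bounded, it follows that $\mathbb E_n\hat g\hat g^{\mathrm T}\to\Sigma$ in probability.

### D.2. The eigenfunction term

Put $\chi=E\{g_0(Z)X\}$. Then $S\chi=\varphi$, and the components of $\chi$ have bounded $\|\cdot\|_{(r)}$-norm. Let $\hat\Gamma_\dagger$ denote $\hat\Gamma_1$ in the random design and $\tilde\Gamma$ on the grid. We show that
$$\mathbb E(g_0d)=(\hat\Gamma_\dagger-\Gamma)(\varphi,\rho)+o_p(n^{-1/2}),\qquad\|W-\bar U(\rho)\|_2=o_p(1).\tag{28}$$

On the grid, $\mathbb E(g_0d)=\langle\chi,\tilde\rho-\rho\rangle+O(m^{-r})$ and $\|\Delta\|=O_p(n^{-1/2})$. Both assertions follow from displays (4) and (14).

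In the random design, condition on the pilot fold and assume $\mathcal E$. Now $y_\ell=0$. Since $J/(nm^2)\to0$, display (16) gives $|x_\ell|_*=o(1)$ for $\ell\ge1$. Inequality (18) then gives $|x_\ell-\bar x_\ell|_w=o(n^{-1/2})$ for $\ell\ge2$. The bias (20) is $o(n^{-1/2})$.

Define $\tilde S$ from $(\tilde\Gamma,\tilde\lambda,\tilde\rho)$ as $S$ was defined from $(\Gamma,\lambda_k,\rho)$. Since $R\tilde\rho=\tilde\rho/(\zeta-\tilde\lambda)$, the residue theorem gives
$$\frac1{2\pi\mathrm i}\oint x_0\,\mathrm d\zeta=\tilde\rho,\qquad\frac1{2\pi\mathrm i}\oint(x_1-\bar x_1)\,\mathrm d\zeta=\tilde SP_1D_1\tilde\rho.$$
Hence $|\hat v-v|_*=o(1)$. For $g$ equal to $\tilde\rho$ or to a component of $\chi$,
$$\langle\hat v-v,g\rangle=D_1(P_1\tilde Sg,\tilde\rho)+o_p(n^{-1/2}).$$

As $\tilde S\tilde\rho=0$, display (21) gives $\hat c-c_0=o_p(n^{-1/2})$, and $c_0\to1$. Moreover, $\tilde\rho\to\rho$ and $\tilde S\to S$ in norm, the latter because
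$$S=(\lambda_k-\Gamma+\rho\otimes\rho)^{-1}-\rho\otimes\rho.$$
Also $P_1\to I$ strongly. By display (16), we may therefore replace $D_1(P_1\tilde S\chi,\tilde\rho)$ by $D_1(\varphi,\rho)$, at a cost of $o_p(n^{-1/2})$.

Since $\mathbb E(g_0d)=\langle\chi,\hat w-\rho\rangle$, the first assertion in display (28) follows. The second follows from $|\hat w-\rho|_*=o(1)$ and inequality (22).

### D.3. Expansion of the updated estimate

Decompose
$$\mathbb E_n\{\hat g(W-\hat f)\}=(\mathbb E_n-\mathbb E)\{\hat g(W-\hat f)\}+\mathbb E\{\hat g(f_0-\hat f)\}+\mathbb E(\hat gd).$$

By Section D.1 and displays (27) and (28), the function $\hat g(W-\hat f)$ differs from $g_0\{\bar U(\rho)-f_0\}$ by $o_p(1)$ in $\|\cdot\|_2$. Here we use that $\hat g$ is bounded and that $E\{\bar U(\rho)^2\mid Z\}\le C$. Conditioning on the earlier folds, the first term is therefore
$$(\mathbb E_n-\mathbb E)[g_0\{\bar U(\rho)-f_0\}]+o_p(n^{-1/2}).$$

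In the second term, replacing $\hat g$ by $\bar g$ costs $O_p(n^{-1/3-1/4})$. Because $\mathbb E(\bar g\mid\hat\beta^{\mathrm T}Z)=0$,
$$\mathbb E\{\bar g(f_0-\hat f)\}=\mathbb E[\bar g\{\alpha(\beta^{\mathrm T}Z)-\alpha(\hat\beta^{\mathrm T}Z)\}]=\Sigma(\beta-\hat\beta)+o_p(n^{-1/2}).$$

The third term is $\mathbb E(g_0d)+o_p(n^{-1/2})$, by the Cauchy–Schwarz inequality.

Insert these expansions in equation (10), and use $\beta^{\mathrm T}(\hat\beta-\beta)=-\|\hat\beta-\beta\|^2/2=O_p(n^{-1})$. This gives
$$\beta^*-\beta=(\Sigma^++\beta\beta^{\mathrm T})\Big((\mathbb E_n-\mathbb E)[g_0\{\bar U(\rho)-f_0\}]+(\hat\Gamma_\dagger-\Gamma)(\varphi,\rho)\Big)+o_p(n^{-1/2}).\tag{29}$$

In case (i), $\langle\varphi,\Gamma\rho\rangle=0$, and the fold means of $U_c$ and $V_c$ are $O_p(n^{-1/2})$. Up to $O_p(n^{-1})$, the two terms in the large parentheses are thus the averages, over their respective folds, of the two terms in equation (12).

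In case (ii), replace $U(f)$ and $V(f)$ by $\langle X,f\rangle$. By display (4), this changes the summands and the $U$-statistic kernels by quantities that tend to 0 in $L^2$. It changes their means by 0 in the random design, and by $O(m^{-r})=o(n^{-1/2})$ on the grid. The same conclusion therefore holds with equation (13).

Under cyclic rotation, every fold takes each role once. The average of the vectors $\beta^*$ is thus
$$\beta+n^{-1}\sum_{i=1}^n\Sigma^+\Psi_i+o_p(n^{-1/2}).$$
The linear term is orthogonal to $\beta$, so rescaling to unit length has an effect of order $o_p(n^{-1/2})$. The $\Psi_i$ are independent and identically distributed, with mean zero and finite variance, and the central limit theorem completes the proof. $\square$
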